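# Learning to Reason with a Logarithmic Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can learn to reason about a world that has a small DNF, although no efficient way of learning the DNF is known. The known polynomial mistake-bound algorithms pay for this by restricting the form of the queries, for example to Horn clauses or to clauses of logarithmic length. We show that this restriction can be exchanged for a small margin.

Call a query *$r$-fair* if it is either not entailed, or true on every assignment at Hamming distance less than $r$ from a model of the world. For $s$-term DNF worlds over $n$ variables and $r\ge4$, we give a randomized algorithm that uses membership queries and counterexamples and learns to answer all $r$-fair CNF queries, of any width and any pattern of signs. Its time and mistake bound are $\mathrm{poly}(n)\cdot(2s)^{O(s^{49/r})}$, which is polynomial whenever $r=\Omega(\log s)$. It follows that DNF is PAC learnable with membership queries in polynomial time under every distribution whose negative examples lie at such a distance from all satisfying assignments.

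The logarithmic margin is conditionally optimal. A polynomial algorithm for margin $o(\log s)$ would learn DNF of every fixed width, with membership queries, in polynomial time with an exponent independent of the width.

## 1 Introduction

In the *Learning to Reason* (L2R) framework of Khardon and Roth (1997), an agent interacts with a world $W$, builds a knowledge base, and uses it to decide whether $W\models\alpha$ for the queries $\alpha$ put to it. The central result of the framework is that this takes time polynomial in the DNF size of $W$, provided the queries are *common*: each clause has logarithmic length or a bounded number of positive literals. Khardon and Roth (1999) carried this result over to interfaces based on partial assignments, and studied how the range of answerable queries depends on the interface.

Even their strongest interfaces do not lead beyond common queries. The algorithms keep one set of models for each element of a monotone basis (Bshouty, 1995), and clauses of length $k$ need a basis of size at least $2^k$. Some restriction is to be expected, since answering all clauses includes learning the DNF itself. That problem is hard if suitable local pseudorandom generators exist (Daniely and Vardi, 2021), and membership queries do not help if secure signatures exist (Angluin and Kharitonov, 1995).

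In this paper we show that the difficulty is confined to queries that are *barely* entailed. The *margin* of a clause is the least number of its literals that hold in a model of $W$. Entailment asks whether the margin is positive. We ask the learner to tell margin zero from margin at least $r$, and we place no restriction on the form of the clause. For worlds with at most $s$ terms, using the oracles of Khardon and Roth, we prove the following.

- There is a polynomial algorithm whose knowledge base consists of at most $s$ partial assignments. With probability $1-\delta$, it wrongly claims entailment at most $s$ times, and never denies an entailment of margin at least $C\log(s/\delta)$, for an absolute constant $C$ (Theorem 6.1).
- If all entailed queries have margin at least $r\ge4$, then L2R is possible with time and mistake bound $\mathrm{poly}(n)\cdot(2s)^{O(s^{49/r})}$ (Theorem 6.3). This is polynomial for $r\ge\epsilon\log s$, for every fixed $\epsilon>0$.
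- Lowering the margin to $o(\log s)$ in polynomial time, or improving the form $s^{O(1/r)}$ of the exponent, would give new algorithms for DNF with no margin at all (Theorem 6.5 and Corollary 6.6).

The results also apply to classification. From membership queries and at most $s$ positive counterexamples, one can find in polynomial time a hypothesis that accepts every model of a DNF and accepts nothing farther than $O(\log s)$ from a model. No assumption is made on the formula or on a distribution.

Our promise is a worst-case counterpart of the $\epsilon$-fair queries of Khardon and Roth (1997; 1999); see also Juba (2013). There, a query that is not entailed must fail with noticeable probability. Here a single falsifying model has to be respected, and the slack is required of entailed queries. The promise is a real one: a prime implicate has margin one, and we do not learn DNF exactly.

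For DNF in general, Klivans and Servedio (2004) give time $2^{\tilde O(n^{1/3})}$, and Jackson (1997) gives polynomial time with queries under the uniform distribution. Blum et al. (1998) study examples that avoid a boundary region, for intersections of two halfspaces and subclasses of monotone DNF. Their oracle is unreliable in that region, whereas ours is exact. Bary-Weisberg, Daniely, and Shalev-Shwartz (2020) learn DNF from "evident" positive examples, each of which isolates one term.

The closest work is that of Alman et al. (2025a), who find in quasi-polynomial time a list containing some term of an unknown DNF. Incomplete terms also appear, as "stems", in Alman et al. (2025b). Our main lemma finds a term only up to $O(\log s)$ literals. However, it runs in polynomial time, and the term it finds is *close to a prescribed model*. The second property lets every counterexample make progress. The lemma combines the walk of Bshouty (1995) with the decoding idea of Impagliazzo et al. (2010).

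Section 2 defines margins, and Section 3 describes the knowledge representation. Section 4 gives the interface and the learning task. Section 5 shows how to recover a term from a model. Section 6 contains the L2R results and their limits, and Section 7 concludes.

## 2 Reasoning

The world is a function $W:\{0,1\}^n\to\{0,1\}$, identified with its set of models. We fix a DNF for $W$ with at most $s$ terms, each satisfiable, and "a term of $W$" refers to this DNF. The learner knows $n$ and $s$. Queries are CNF expressions with no tautological clauses. Logarithms are to base 2.

A partial assignment is a consistent set of literals, and we regard it also as a term. For a clause $c$, let $y_c$ be the partial assignment consisting of the negations of the literals of $c$. For a total assignment $y$ and a set $R$ of variables, $y\oplus R$ is $y$ with the variables of $R$ flipped.

**Definition 2.1** *For partial assignments $u,v$, the number of conflicts $\mathrm{cf}(u,v)$ is the number of variables to which they give opposite values.*

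This is the Hamming distance between the two subcubes. We will often use the inequality
$$\mathrm{cf}(u,v)\le \mathrm{cf}(u',v)+|u\setminus u'|. \tag{1}$$

**Definition 2.2** *The margin of $\alpha$ is the least Hamming distance between a model of $W$ and an assignment falsifying $\alpha$, or $\infty$ if there is no such pair. The query is $r$-fair if its margin is either $0$ or at least $r$.*

Thus $W\models\alpha$ exactly when the margin is positive, and every query is 1-fair. The margin of a CNF is the minimum of $\mathrm{cf}(\tau,y_c)$ over its clauses $c$ and the terms $\tau$ of $W$.

## 3 Reasoning with Approximate Terms

Like the algorithm Lazy-MBR of Khardon and Roth (1999), our reasoner stores partial assignments and tests one clause at a time. Its partial assignments only approximate terms of $W$, so the test tolerates a few conflicts.

> **Algorithm Tolerant-MBR$(G,\rho,\alpha)$**
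>
> *Knowledge base:* a set $G$ of partial assignments, and a radius $\rho$.
>
> *Test:* answer "No" if $\mathrm{cf}(\pi,y_c)\le\rho$ for some $\pi\in G$ and some clause $c$ of $\alpha$. Otherwise answer "Yes".

Figure 1: Reasoning with approximate terms

Let $H(G,\rho)$ be the set of total assignments $x$ with $\mathrm{cf}(\pi,x)\le\rho$ for some $\pi\in G$.

**Claim 3.1** *Tolerant-MBR answers "Yes" if and only if $H(G,\rho)\models\alpha$.*

**Proof:** The assignments falsifying $c$ are the extensions of $y_c$. The least value of $\mathrm{cf}(\pi,x)$ over these extensions is $\mathrm{cf}(\pi,y_c)$. ■

## 4 The Learning to Reason Framework

### 4.1 The Interface

We use the oracles of Khardon and Roth (1999).

- $MQ(W)$ returns $W(x)$ for a total assignment $x$.
- $PMQ(W)$, under the existential interpretation, tells whether a partial assignment extends to a model.
- $RQ(W)$ presents a query and reports whether the learner's answer was correct.
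- $RQC(W)$ does the same, and supplies a counterexample after a wrong "Yes".

The counterexample may be partial. Under the universal interpretation, all its extensions are models and some extension falsifies the query. Under the abbreviated interpretation, its unspecified variables are read as 0.

Our algorithms need only the *basic interface*: $MQ(W)$, the correct answer after each query, and a total model falsifying the query after each wrong "Yes". The following observation comes from the proof of Theorem 6.8 of Khardon and Roth (1999).

**Lemma 4.1** *The basic interface can be simulated in polynomial time by $RQ$ and $PMQ$ under the existential interpretation, and by $RQC$ and $MQ$ under the other two interpretations.*

**Proof:** In the existential case, use $PMQ$ to find a clause $c$ for which $y_c$ extends to a model. Then assign the remaining variables one at a time, keeping this property. In the universal case, some clause has no literal made true by the counterexample, and we take an extension that falsifies this clause. In the abbreviated case, pad with zeros. ■

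### 4.2 The Learning to Reason Task

**Definition 4.1** *A randomized algorithm is a Mistake Bound L2R (MB-L2R) algorithm for $r$-fair queries with cost $T$ if the following holds for every $W$ with at most $s$ terms and every adaptively chosen sequence of $r$-fair queries. With probability at least $1-\delta$, it makes at most $T$ mistakes, and spends on each query, including any update, time at most $T$ times the length of the query. It may access the interface during updates, but not while answering.*

Throughout, $0<\delta\le1/2$.

## 5 Recovering a Term from a Model

Fix a model $y$ of $W$. For a term $\tau$ of $W$, let $A_\tau$ be the set of variables on which $\tau$ has the same literal as $y$. Let $B_\tau$ be the set on which it has the opposite literal, so that $|B_\tau|=\mathrm{cf}(\tau,y)$.

### 5.1 A Restricted View of a Term

The procedure $\mathrm{Descend}(y,R)$ is the walk of Bshouty (1995) from $y$ toward $y\oplus R$. It starts with $x=y$. As long as some $i\in R$ has $x_i=y_i$ and $W(x\oplus\{i\})=1$, it flips the first such variable. It returns the set $S$ of variables of $R$ that were never flipped. This takes $O(n^2)$ membership queries.

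**Lemma 5.1** *If $\mathrm{Descend}(y,R)$ returns $S$, then some term $\tau$ of $W$ satisfies*
$$B_\tau\subseteq R\qquad\text{and}\qquad S=A_\tau\cap R.$$
*In particular, $S$ is the set of variables on which $y\oplus R$ conflicts with $\tau$.*

**Proof:** The final $x$ is a model, so it satisfies some term $\tau$. Since $x$ differs from $y$ only inside $R$, we have $B_\tau\subseteq R$. No variable of $A_\tau$ was flipped, so $A_\tau\cap R\subseteq S$.

If $i\in S$, then $x\oplus\{i\}$ is not a model, so $\tau$ mentions $i$. As $x_i=y_i$, this gives $i\in A_\tau$. Finally, $y\oplus R$ conflicts with $\tau$ exactly on $(A_\tau\cap R)\cup(B_\tau\setminus R)=S$. ■

The walk therefore shows us a term through the window $R$. If $R$ is random, the condition $B_\tau\subseteq R$ forces this term to be close to $y$, however long the walk was.

### 5.2 Combining the Views

Different windows may show different terms. This resembles lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013), except that here the term shown depends on the window. We follow the approach of Impagliazzo et al. (2010) to direct product decoding: fix one view, keep the views that agree with it, and vote.

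An *$\eta$-random* set contains each available variable independently with probability $\eta$. Write $S(R)$ for $\mathrm{Descend}(y,R)$.

> **Algorithm Recover$(y,\eta,\gamma)$**
>
> 1. Draw an $\eta$-random set $R_0$. Say that $R$ *agrees* if $S(R)\cap R_0=S(R_0)\cap R$.
> 2. Draw $M=\Theta(\gamma^{-1}\eta^{-2}\log(n/\gamma))$ further $\eta$-random sets. Let $\hat p_i$ be the fraction of the agreeing ones that have $i\in S(R)$, or $0$ if none agrees.
> 3. Let $A=S(R_0)\cup\{i\notin R_0:\hat p_i\ge3\eta/8\}$. Return the restriction $\pi$ of $y$ to $A$.

Figure 2: Recovering a term near a model

**Theorem 5.2** *Let $0<\gamma\le1/(8s)$, $\gamma\le\eta\le1/2$, and $L=\log(1/\gamma)$. With probability at least $1-4s\gamma$, there is a term $\tau$ of $W$ such that the output $\pi$ of Recover satisfies*
$$\mathrm{cf}(\tau,y)\le\frac{L}{\log(1/\eta)},\qquad \mathrm{cf}(\tau,\pi)=0,\qquad |\pi\,\triangle\,\tau|\le\frac{31L}{\eta^3}.$$

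**Proof:** Let $\tau(R)$ be the first term satisfying the conclusion of Lemma 5.1 for $R$, and put $\tau=\tau(R_0)$. Call two terms $\sigma,\sigma'$ *far* if $|A_\sigma\triangle A_{\sigma'}|>3L/\eta^2$. Given $R_0$, let $E$ be the event that an $\eta$-random $R$ agrees. By Lemma 5.1, $E$ holds exactly when $R\cap R_0$ misses $A_{\tau(R)}\triangle A_\tau$. Let $p_i=\Pr[i\in S(R)\mid E]$.

We first show that the following four statements hold together with probability at least $1-4s\gamma$.

(a) $|B_\tau|\le L/\log(1/\eta)$.

(b) $\Pr_R[E]\ge\gamma$.

(c) $\Pr_R[E\text{ and }\tau(R)\text{ is far from }\tau]\le\gamma\eta/8$.

(d) $|\hat p_i-p_i|\le\eta/8$ for every $i$.

A fixed set of more than $L/\log(1/\eta)$ variables lies in $R_0$ with probability at most $\gamma$. Since $B_\tau\subseteq R_0$, a union bound over the terms shows that (a) fails with probability at most $s\gamma$.

The terms $\sigma$ with $\Pr[\tau(R)=\sigma]<\gamma$ have total probability at most $s\gamma$. Since $\tau(R)=\tau$ implies $E$, (b) fails with probability at most $s\gamma$.

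For (c), take a union bound over far pairs of terms. The expectation over $R_0$ of the probability in (c) is at most
$$s^2(1-\eta^2)^{3L/\eta^2}\le s^2e^{-3L}\le s^2\gamma^4 .$$
By Markov's inequality, (c) fails with probability at most
$$\frac{8s^2\gamma^3}{\eta}=s\gamma\cdot8s\gamma\cdot\frac{\gamma}{\eta}\le s\gamma.$$

Given (b), Chernoff bounds show that, except with probability $\gamma$, at least $\gamma M/2$ of the sets agree and (d) holds. This fixes the constant in $M$.

Now assume (a)–(d), and define
$$q_i=\Pr[i\in R\mid E],\qquad e_i=\Pr[\tau(R)\text{ is not far from }\tau\text{ and }i\in A_{\tau(R)}\triangle A_\tau\mid E].$$
Call $i$ *regular* if $e_i<\eta/8$ and $q_i>3\eta/4$. By (b) and (c), the probability of a far term given $E$ is at most $\eta/8$. Hence, for regular $i$:

- if $i\notin A_\tau$, then $p_i\le e_i+\eta/8$, so $\hat p_i<3\eta/8$;
- if $i\in A_\tau$, then $p_i\ge q_i-e_i-\eta/8$, so $\hat p_i>3\eta/8$.

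Also $A\cap R_0=A_\tau\cap R_0$. So every variable in $A\triangle A_\tau$ is irregular.

It remains to count the irregular variables. We have $\sum_ie_i\le3L/\eta^2$, so at most $24L/\eta^3$ variables have $e_i\ge\eta/8$.

For the $q_i$ we use a standard entropy argument. The distribution of $R$ given $E$ has relative entropy $\ln(1/\Pr[E])\le L\ln2$ with respect to the distribution of $R$. The latter is a product distribution, so
$$\sum_i \mathrm{KL}(q_i\,\|\,\eta)\le L\ln2 .$$
For $q\le3\eta/4$ we have $\mathrm{KL}(q\|\eta)\ge(\eta-q)^2/(2\eta)\ge\eta/32$. Thus at most $23L/\eta\le6L/\eta^3$ variables have $q_i\le3\eta/4$.

By (a), $|B_\tau|\le L$, and therefore
$$|\pi\triangle\tau|=|A\triangle A_\tau|+|B_\tau|\le31L/\eta^3 .$$
Finally, $B_\tau\subseteq R_0\setminus S(R_0)$ is disjoint from $A$, so $\mathrm{cf}(\tau,\pi)=0$. ■

The term $\tau$ need not be satisfied by $y$. The terms that $y$ does satisfy may never be shown by any window.

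## 6 L2R with a Margin

### 6.1 A Logarithmic Margin

The first algorithm makes no assumption on the sequence of queries. Put
$$\gamma=\frac{\delta}{4s^2},\qquad D=248\log(1/\gamma).$$
Algorithm *A-MARGIN* starts with $G=\emptyset$ and answers by Tolerant-MBR with radius $2D$. After a wrong "Yes" with counterexample $y$, it adds $\mathrm{Recover}(y,1/2,\gamma)$ to $G$. It makes no other updates.

**Theorem 6.1** *Let $W$ have at most $s$ terms. Given the basic interface, A-MARGIN takes time $\mathrm{poly}(n,s,1/\delta)$ per update. On any sequence of CNF queries, with probability at least $1-\delta$:*

*(1) it wrongly answers "Yes" at most $s$ times, and $|G|\le s$;*

*(2) at all times, every assignment in $H(G,2D)$ is within distance $3D$ of a model of $W$. In particular, it answers "Yes" on every query of margin greater than $3D=O(\log(s/\delta))$.*

**Proof:** By Theorem 5.2, each call to Recover succeeds with probability at least $1-\delta/s$. A successful call returns $\pi$ for which some term $\tau$ has $\mathrm{cf}(\tau,y)\le D$ and $|\pi\triangle\tau|\le D$. Choose such a term, and say that the call *captures* it.

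No term is captured twice. Suppose that $\tau$ was captured earlier with output $\pi'$, and is captured again from the counterexample $y$. By (1),
$$\mathrm{cf}(\pi',y)\le\mathrm{cf}(\tau,y)+|\pi'\setminus\tau|\le2D .$$
So $y$ was already in $H(G,2D)$. But $y$ falsifies a query that was answered "Yes", which contradicts Claim 3.1.

The same inequality shows that once all terms are captured, every model lies in $H(G,2D)$, and no further counterexample exists. With probability at least $1-\delta$, none of the first $s$ calls fails. This proves part (1).

If $\mathrm{cf}(\pi,x)\le2D$ and $\tau$ is the term captured with $\pi$, then $\mathrm{cf}(\tau,x)\le3D$ by inequality (1). Together with Claim 3.1, this proves part (2). ■

The form of the query is used only in deciding whether $H(G,2D)\models\alpha$. This is also easy for systems of linear inequalities. To minimize a linear form within distance $2D$ of $\pi$, set the free variables optimally and make at most $2D$ of the most profitable flips. So, given total counterexamples, Theorem 6.1 holds for these queries too.

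**Corollary 6.2** *Given membership queries to an $s$-term DNF $W$ and labeled examples from an arbitrary distribution, one can find in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$ a hypothesis whose error, with probability at least $1-2\delta$, is at most*
$$\epsilon+\Pr\big[\,0<\mathrm{dist}(x,W)\le3D\,\big].$$

**Proof:** Draw $\lceil\epsilon^{-1}\ln((s+1)/\delta)\rceil$ examples. If a positive one lies outside $H(G,2D)$, use it as a counterexample and repeat. Otherwise output $H(G,2D)$.

By the proof of Theorem 6.1, except with probability $\delta$ there are at most $s+1$ rounds and all false positives are within distance $3D$ of $W$. In each round, a hypothesis whose false negatives have probability more than $\epsilon$ survives with probability at most $\delta/(s+1)$. ■

### 6.2 Smaller Margins

For a smaller margin we use a smaller $\eta$. Recover then finds a term that is very close to $y$, but its approximation of that term has more errors than the margin allows. We repair the approximation using later mistakes.

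A wrong "Yes" exposes literals that should be removed. A wrong "No" gives an assignment far from $W$, and a walk toward this assignment exposes literals that should be added. The margin guarantees that each repair fixes many literals at once, so few repairs are needed.

For $r\ge4$, put
$$\gamma=\frac1{8s},\qquad L=\log(8s),\qquad t=\min\{\lfloor r/4\rfloor,\lfloor L\rfloor\},\qquad \eta=2^{-L/t},$$
$$D=\frac{31L}{\eta^3},\qquad h=\lfloor D/t\rfloor,\qquad P=s(h+1),\qquad m=\lceil\log(2P/\delta)\rceil .$$
Then $\gamma\le\eta\le1/2$ and $\eta^t=\gamma$. The knowledge base holds *candidates* $(\pi,i)$, where $\pi$ is a partial assignment and $i\in\{0,\dots,h\}$ is its *level*.

> **Algorithm A-REPAIR**
>
> Start with $G=\emptyset$. Answer each query by Tolerant-MBR with radius $2t$, ignoring levels.
>
> *After a wrong "Yes" with counterexample $y$:*
>
> 1. For each candidate $(\pi,i)$ present at the time of the mistake with $i<h$ and $\mathrm{cf}(\pi,y)\le D+t$, and each set $U$ of literals of $\pi$ that are false in $y$, add $(\pi\setminus U,\,i+1)$.
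> 2. Run $\mathrm{Recover}(y,\eta,\gamma)$ independently $m$ times, and add the outputs at level $0$.
>
> *After a wrong "No":*
>
> 3. Choose a candidate $(\pi,i)$ and a clause $c$ with $\mathrm{cf}(\pi,y_c)\le2t$. Delete $(\pi,i)$. If $i=h$, end the update.
> 4. Let $z$ be a total extension of $y_c$ that agrees with $\pi$ on the other variables of $\pi$. Let $V$ be the set of variables that $\pi$ does not mention or on which it conflicts with $z$.
> 5. Repeat $\lceil2m\,\eta^{-(D+2t)}\rceil$ times: draw an $\eta$-random $R\subseteq V$, and if $W(z\oplus R)=1$, record $\mathrm{Descend}(z\oplus R,R)$.
> 6. For each distinct recorded set $S$ with $|S|\le D+3t$, and each $U\subseteq S$, add at level $i+1$ the union of $\pi$ with the literals on $U$ that are false in $z$.

Figure 3: The Algorithm A-REPAIR

The sets formed in step 6 are consistent, because $U\subseteq V$ and every literal of $\pi$ on a variable of $V$ is false in $z$.

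**Theorem 6.3** *For every $r\ge4$, given the basic interface, A-REPAIR is an MB-L2R algorithm for $s$-term DNF worlds and $r$-fair CNF queries, with cost*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(2s)^{O(s^{49/r})}.$$

**Proof:** Say that $(\pi,i)$ *represents* a term $\tau$ if
$$\mathrm{cf}(\pi,\tau)=0\qquad\text{and}\qquad|\pi\triangle\tau|\le D-it .$$
The *rank* of $\tau$ is the highest level of a candidate in $G$ that represents it, or $-1$ if there is none. We show that, with high probability, ranks never fall and each wrong "Yes" raises one of them.

*A wrong "Yes" raises a rank.* By Theorem 5.2, each run of Recover succeeds with probability at least $1/2$. So, except with probability $2^{-m}$, step 2 adds a representative of some term $\tau$ with $\mathrm{cf}(\tau,y)\le t$. If the rank of $\tau$ was $-1$, it has risen.

Otherwise let $(\pi,i)$ be a representative of $\tau$ of highest level before the update. By Claim 3.1 and (1),
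$$2t<\mathrm{cf}(\pi,y)\le D+t .$$
At most $t$ of the conflicting literals belong to $\tau$. Hence the set $U$ of literals of $\pi\setminus\tau$ that are false in $y$ has more than $t$ elements. This gives $D-it>t$, so $i<h$. Step 1 therefore adds $(\pi\setminus U,i+1)$, which represents $\tau$.

*A deleted representative is replaced by a better one.* Suppose that the candidate $(\pi,i)$ deleted in step 3 represents $\tau$. The query is entailed and $r$-fair, and $z$ falsifies it. So
$$\mathrm{cf}(\sigma,z)\ge r\ge4t\quad\text{for every term }\sigma\text{ of }W, \tag{2}$$
while $\mathrm{cf}(\pi,z)\le2t$. By (1), $|\tau\setminus\pi|\ge2t$, and so $i<h$.

For a term $\sigma$, let $F_\sigma$ be the set of variables on which it conflicts with $z$. Let $X$ be the set of variables of $\tau$ that lie in $V$. Each of them carries either a literal of $\tau\setminus\pi$ or a literal of $\pi$ that is false in $z$. Thus $|X|\le D+2t$. Outside $V$, the assignment $z$ agrees with a literal of $\pi$, and $\mathrm{cf}(\pi,\tau)=0$. Hence $F_\tau\subseteq X$.

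In one trial of step 5, the event $R\cap X=F_\tau$ has probability at least $\eta^{D+2t}$. When it occurs, $z\oplus R$ satisfies $\tau$. Condition on this event. The variables of $V\setminus X$ are still chosen independently, so a term $\sigma$ with $|F_\sigma\setminus F_\tau|>t$ has $F_\sigma\subseteq R$ with probability at most $\eta^t=1/(8s)$. With conditional probability at least $7/8$, this happens for no such term. Call the trial *good* in that case. Except with probability $e^{-m}\le2^{-m}$, some trial is good.

By the last part of Lemma 5.1, the set recorded in a good trial is $S=F_\sigma\subseteq R$ for some term $\sigma$. Therefore $|S\setminus F_\tau|\le t$ and $|S|\le D+3t$. By (2), $|S|\ge4t$, so $U=S\cap F_\tau$ has at least $3t$ elements.

The literals on $U$ that are false in $z$ all belong to $\tau$, and at most $2t$ of them are already in $\pi$. For this $U$, step 6 adds to $\pi$ at least $t$ missing literals of $\tau$ and nothing outside $\tau$. The result represents $\tau$ at level $i+1$.

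*The probability of failure.* Count one *test* for each wrong "Yes". For each wrong "No", count one test for every term of which the deleted candidate is a representative of highest level. Given the earlier rounds, each test fails with probability at most $2^{-m}\le\delta/(2P)$.

Until a test fails, no rank falls and each test raises a rank. The ranks can rise at most $P$ times in total, and a round contains at most $s$ tests. So at most $P+s\le2P$ tests occur up to and including the round of the first failure. With probability at least $1-\delta$ there is no failure, and then there are at most $P$ wrong "Yes" answers.

*The cost.* Assume that there is no failure. At most $Pm$ candidates are inserted at level 0. An inserted candidate gives rise to at most $P2^{D+t}$ insertions through step 1. Every recorded set is one of the at most $s$ sets $F_\sigma$, so the candidate gives rise to at most $s2^{D+3t}$ insertions when it is deleted. The total number of insertions is thus at most
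$$N=Pm\,\big(2P\,2^{D+3t}\big)^{h+1}.$$
Each wrong "No" deletes a candidate, so there are at most $N$ such mistakes.

We have $h\le31\eta^{-3}\log(1/\eta)\le31\eta^{-4}$, $t\le D$, and $\log P=O(D)$. Hence both $N$ and the number of trials in step 5 are at most $m\,2^{O(L\eta^{-7})}$. Each call to Recover takes time $\mathrm{poly}(n,s)$.

If $t=\lfloor r/4\rfloor$, then $t\ge r/7$ and $\eta^{-7}\le(8s)^{49/r}=O(s^{49/r})$. If $t=\lfloor L\rfloor$, then $\eta^{-7}=O(1)$. The stated bound follows. ■

**Corollary 6.4** *Fix $\epsilon>0$ and let $r\ge\max\{4,\epsilon\log s\}$.*

*(1) For $s$-term DNF worlds there is an MB-L2R algorithm of polynomial cost for all $r$-fair CNF queries, under each of the three interfaces of Lemma 4.1.*

*(2) $s$-term DNF is PAC learnable with membership queries in polynomial time, under every distribution whose negative examples are at distance at least $r$ from all satisfying assignments.*

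**Proof:** Here $s^{49/r}\le2^{49/\epsilon}$, which gives (1). For (2), present an example $x$ as the clause falsified only by $x$. This clause is $r$-fair, and it is entailed exactly when $x$ is negative. If $x$ is positive, it is its own counterexample. Now apply the standard conversion from mistake bounds to PAC learning (Angluin, 1988). ■

### 6.3 Limits on the Margin

Membership queries are essential to these results. Without them, any DNF can be given margin $r$ by repeating each attribute $r$ times and replacing each literal by the conjunction of its copies. When queries are allowed, the world must also conceal what happens if the copies disagree. The next theorem shows how many terms suffice for this. The idea of making malformed inputs uninformative goes back to Angluin and Kharitonov (1995).

**Theorem 6.5** *Suppose there is an MB-L2R algorithm for $r$-fair queries with cost $T(n,s,r)$, which may use $PMQ$ in addition to the basic interface. Then, for $1\le d\le n$, DNF with $k$ terms of width at most $d$ over $n$ variables can be learned on-line with membership queries, with no margin assumption, with time and mistake bound*
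$$\mathrm{poly}(n,r)\cdot T\big(2rdn,\ (n+k)(2ed)^{2r},\ r\big).$$

**Proof:** Let $f$ be the target. The variables of $W$ form a matrix with $2rd$ rows and $n$ columns. A column is *mixed* if it contains at least $r$ zeros and at least $r$ ones. If no column of a matrix $Z$ is mixed, let $\mathrm{dec}(Z)$ be the vector of column majorities. Define $W(Z)=1$ if some column is mixed, and $W(Z)=f(\mathrm{dec}(Z))$ otherwise.

We describe a DNF for $W$. For each column, take all terms that specify $r$ zeros and $r$ ones in it. For each term $\tau$ of $f$ and each set of $r$ rows, take the term saying that all these rows satisfy $\tau$. Since $\binom{2rd}{r}\le(2ed)^r$, there are at most $(n+k)(2ed)^{2r}$ terms.

The terms of the first kind accept exactly the matrices with a mixed column. Suppose that no column is mixed, so each has fewer than $r$ minority entries. If $r$ rows satisfy $\tau$, then so does $\mathrm{dec}(Z)$. Conversely, if $\mathrm{dec}(Z)$ satisfies $\tau$, then at most $d(r-1)$ rows fail to satisfy it, which leaves at least $r$ rows that do. So this DNF computes $W$.

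A call to $PMQ(W)$, and hence to $MQ(W)$, needs at most one membership query to $f$. If some column can be completed to a mixed one, answer "Yes". Otherwise, in every column one of the two values occurs fewer than $r$ times in all completions. Then all completions have the same decoding, and we query $f$ there.

Given an example $x$, let $Z_x$ be the matrix with all rows equal to $x$, and present the clause falsified only by $Z_x$. If $f(x)=1$, the clause is not entailed and $Z_x$ is a counterexample. If $f(x)=0$, every matrix at distance less than $r$ from $Z_x$ has no mixed column and decodes to $x$, so the clause has margin at least $r$. The query is $r$-fair in both cases, and its answer predicts $f(x)$. ■

**Corollary 6.6** *(1) Suppose that polynomial cost is achievable for some computable margin $r(s)=o(\log s)$, given to the learner. Then there is a constant $C$ such that, for every fixed $d$, $k$-term DNF of width $d$ is learnable on-line with membership queries with time and mistake bound $O_d((n+k)^C)$.*

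*(2) Suppose that for every $a>0$ there is a constant $r$ for which cost $\mathrm{poly}(n)\,2^{s^{a/r}}$ is achievable. Then $n$-term DNF is learnable on-line with membership queries with time and mistake bound $2^{O(n^b)}$, for every $b>0$.*

**Proof:** For (1), take $s=(n+k)^2$. For fixed $d$ and large $n+k$ we have $(2ed)^{2r(s)}\le n+k$ and $2r(s)dn\le s$, so Theorem 6.5 applies with this $s$.

For (2), take $k=d=n$. For large $n$ the world has at most $n^{4r}$ terms, which gives the bound $2^{O(n^{4a})}$. ■

We know of no algorithm achieving either conclusion. In the model without queries, Vardi (2026) proves hardness for DNF of slowly growing width under a subexponential LWE assumption.

## 7 Conclusions

For worlds with a small DNF, the restriction of mistake-bound Learning to Reason to common queries can be replaced by a logarithmic margin on the entailed queries. The interfaces of Khardon and Roth (1999) then support reasoning about all CNF expressions in polynomial time, with a knowledge base made of partial assignments. For smaller margins the exponent of our algorithm is $s^{O(1/r)}$. This form is best possible unless DNF without a margin can be learned much faster than is now known.

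The results also locate the difficulty of learning DNF with membership queries. It lies in the negative examples that are within $\epsilon\log s$ bits of a satisfying assignment.

Two questions remain. Our hypothesis is a union of neighborhoods of subcubes, and we do not know whether a DNF of polynomial size with the same guarantees can be found efficiently. Our algorithms also query total assignments. It would be interesting to know how much of the result survives when each query may specify only a few attributes.
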